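\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\setlist[enumerate]{label={\rm(\roman*)},leftmargin=6ex}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\slab}{slab}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}

\title{The Cost of Differentiating Lipschitz Losses through\\ Gaussian-Perturbed Blackbox Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear loss can be backpropagated through a blackbox combinatorial solver with a number of calls that is independent of the dimension. We determine the cost for every Lipschitz loss, for solvers with a linear objective, solutions in the unit ball of $\R^N$, and weights perturbed by standard Gaussian noise. To each loss we attach a \emph{width} $W$: the least Gaussian width of a convex set onto which the ball can be projected while nearly preserving the loss. In the worst case over finite solution sets, and up to polynomial dependence on the accuracy, $(1+W)^2$ calls to an exact solver are necessary and sufficient to estimate the gradient of the expected loss. The same holds for minimizing it over a unit ball of weights. Approximate solvers have a threshold, sharp in the same sense: the cost is unchanged if their mean optimality gap is below $1/(1+W)$, and it is of order $N$ above that, unless the loss is nearly constant. For exact solvers with binary solutions, we characterize the cost of the gradient up to a polynomial.
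\end{abstract}

\section{Introduction}

Deep learning is affordable because a gradient costs about as much as a function value. Combinatorial solvers do not obviously share this property. Their output is piecewise constant, and the general technique for such functions, randomized smoothing, needs a number of evaluations proportional to the dimension.

\citet{vlastelica} showed that a solver is far from a general function: one additional call gives the gradient of a continuous interpolation. Their theorem has two hypotheses. The loss is replaced by its linearization, so the nonlinearity of whatever follows the solver is not covered. The solver is exact, and guarantees for approximate solvers are left open. Both hypotheses limit the use of a solver as a building block. Which networks may follow it, and how accurate must it be, if the backward pass is to remain cheap?

In this paper, we answer both questions for {\bf every Lipschitz loss}, under Gaussian perturbation of the weights and in the worst case over finite solution sets in the unit ball. One number, the width $W$ of the loss, gives both answers up to polynomial dependence on the accuracy. The gradient of the true expected loss {\bf costs $(1+W)^2$ solver calls}, and this cost {\bf tolerates a mean optimality gap of $1/(1+W)$}. Beyond that gap, a solver can be as expensive to differentiate as an arbitrary function.

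One backward pass attains the bound for all losses. It projects the score-function estimator onto the span of sampled solutions. The lower bounds hold for each loss separately and for all adaptive methods. They apply even to training a bounded bias vector in front of the solver, so no choice of surrogate gradient avoids them. At a small fixed accuracy, for example, a network whose first layer has bounded Frobenius norm costs $O(1)$ calls, max-pooling costs $\Theta(\log N)$, and squared error costs $\Theta(N)$.

\section{Related Work}

We group earlier work by what it assumes about the loss.

\paragraph{Linear or linearized losses.}
Differences of solver outputs appear in direct loss minimization \citep{direct}, in \citet{vlastelica}, and in implicit maximum likelihood estimation \citep{imle}. \citet{gupta} prove statistical guarantees for such surrogates when the loss is linear. For linear losses, the formulas of \citet{berthet} already give a dimension-free estimator (Example~\ref{ex:linear}).

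\paragraph{General losses.}
The objective we study is used by \citet{dalle} and \citet{aubin}. Its gradient is estimated with the score function \citep{williams}, whose cost grows linearly with the dimension, as usual in zeroth-order optimization \citep{nesterov}. \citet{petersen} study variance reduction for it. Restricting random search to a subspace is known from guided evolution strategies \citep{guided}, where surrogate gradients supply the subspace. For inexact solvers, \citet{mcmc} obtain guarantees by turning local search into a Markov chain, which requires access to its neighborhoods. We know of no earlier characterization of the number of calls for a given loss.

\paragraph{Tools.}
Our isolation estimate is a relative of the lemma of \citet{mvv}. Its proof translates normal cones, as do \citet{fkps} and \citet{friedlander} in the study of exact regularization. We also use Maurey's sampling argument \citep{pisier}, an iteration in the style of weak regularity \citep{fk}, and an information inequality as in \citet{russo}. The width is similar in spirit to the gradient complexity of \citet{eldan}.

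\section{Method}

Let $B$ be the Euclidean unit ball of $\R^N$ and let $Z\sim\mathcal N(0,I_N)$. A \emph{solver} is a measurable map $A\colon\R^N\to Y$ with a finite solution set $Y\subset B$. We use maximization and write $h_Y(w)=\max_{y\in Y}w\cdot y$. The solver is \emph{exact} if $w\cdot A(w)=h_Y(w)$ for all $w$. It is \emph{$\delta$-accurate} at the current weights $\hat w$ if
\[
 \E\bigl[h_Y(\hat w+Z)-(\hat w+Z)\cdot A(\hat w+Z)\bigr]\le\delta .
\]
As in \citet{vlastelica}, the set $Y$ is otherwise arbitrary.

Everything that follows the solver is collected in a \emph{loss} $L\colon B\to\R$, which is $1$-Lipschitz with $L(0)=0$. Other radii, noise levels and Lipschitz constants reduce to these by scaling. The expected loss and its gradient are
\begin{equation}\label{E:F}
 F(w)=\E\, L\bigl(A(w+Z)\bigr),\qquad \nabla F(w)=\E\bigl[L\bigl(A(w+Z)\bigr)Z\bigr]\in B .
\end{equation}
Here $L$ is applied to the discrete solution. The vector $Z$ may be injected noise or the variation of the data. We consider two tasks at accuracy $\alpha$.
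\begin{itemize}
\item \emph{Differentiation:} return $\hat G$ with $\E|\hat G-\nabla F(\hat w)|\le\alpha$.
\item \emph{Training:} return a bias $\hat b\in B$ with $\E F(\hat w+\hat b)\le\min_{b\in B}F(\hat w+b)+\alpha$.
\end{itemize}
A method knows $L$ and $\hat w$, and accesses the solver only through calls. It may be randomized and adaptive, and may query any weights. We count its maximal number of calls. Averaging \eqref{E:F} solves the first task with $\lceil N/\alpha^2\rceil$ calls for any solver.

\begin{example}[Linear loss]\label{ex:linear}
For an exact solver, $\E[A(w+Z)Z^\top]$ is the Hessian of $\E h_Y(w+Z)$, hence symmetric. If $L(y)=g\cdot y$, then $\nabla F(w)=\E[(g\cdot Z)A(w+Z)]$, and $\lceil1/\alpha^2\rceil$ calls suffice.
\end{example}

In this example, the gradient is a combination of solutions that the solver is likely to return. Algo.~\ref{algo} applies this idea to every loss. It uses only values of $L$, and its calls can be made in parallel.

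\begin{algorithm}[h]
\begin{algorithmic}
\Function{BackwardPass}{$\hat w$, $n$, $m$}
\State draw independent $Z_1,\dots,Z_{n+m}\sim\mathcal N(0,I_N)$ and set $y_i:=\textbf{Solver}(\hat w+Z_i)$
\State $\Pi:=$ orthogonal projection onto the span of $y_1,\dots,y_n$
\State \textbf{return} $\hat G:=\Pi\,\frac1m\sum_{i=n+1}^{n+m}L(y_i)Z_i$
\EndFunction
\end{algorithmic}
\caption{Backward Pass}\label{algo}
\end{algorithm}

\subsection{The Width of a Loss and Its Properties}

For a bounded set $D$, let $\omega(D)=\E\sup_{x\in D}x\cdot Z$ be its Gaussian width. For compact convex $D$, let $P_D$ be the Euclidean projection onto it. The \emph{width of $L$ at scale $\eps$} is
\[
 W_L(\eps)=\inf\bigl\{\omega(D):\ D\ni0\text{ compact convex},\ |L(y)-L(P_Dy)|\le\eps\text{ for all }y\in B\bigr\}.
\]
The choice $D=B$ shows that $W_L(\eps)\le\sqrt N$. Algo.~\ref{algo} does not need to know $D$.

\begin{theorem}\label{T:main}
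There are absolute constants $c,C>0$ with the following property. Let $L$ be a loss in any dimension $N$, let $0<\eps\le1/2$, and put $\kappa=1+W_L(\eps)$.
\begin{enumerate}
\item Let $\delta\le\eps^4/\kappa$. For every $\hat w$ and every $\delta$-accurate solver, Algo.~\ref{algo} with $n=\lceil\kappa^2\eps^{-10}\rceil$ and $m=\lceil n\eps^{-2}\rceil$ differentiates to accuracy $10\eps$. Training to accuracy $20\eps$ is possible with $C\eps^{-13}\kappa^2$ calls.
\item Let $\hat w=0$. A method that differentiates to accuracy $c\eps$ for all exact solvers needs at least $\eps^C\kappa^2-1$ calls. So does a method that trains to accuracy $c\eps^2$.
\item Let $\hat w=0$, $W_L(\eps)>0$ and $\delta\ge C\eps^{-5}/\kappa$. A method that reaches either accuracy of {\rm(ii)} for all $\delta$-accurate solvers needs at least $c\eps^2N-1$ calls.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) immediately identify the losses that have a cheap backward pass.

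\begin{corollary}
Let $\mathcal L$ be a family of losses in arbitrary dimensions. Differentiation through all exact solvers is possible with a number of calls depending only on $\mathcal L$ and the accuracy if and only if $\sup_{L\in\mathcal L}W_L(\eps)<\infty$ for every $\eps>0$. The same holds for training.
\end{corollary}

The proofs are in the appendix. For (i), we show that solutions well within $1/\kappa$ of the optimum usually have almost the same loss. Moving the weights in a direction nearly orthogonal to typical solutions only exchanges such solutions. These directions therefore contribute little to the gradient.

For (ii) and (iii), we show that a large width produces two sets of solutions whose losses differ by a constant, while their optimal values differ by about $1/\kappa$. An approximate solver can choose freely between the two sets. For an exact solver, a hidden tie-breaker in about $\kappa^2$ dimensions makes the choice, and each call reveals few bits about it.

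\begin{remark}
The proof of {\rm(i)} uses $D$ only on $Y$. Taking $D=\conv(Y\cup\{0\})$, we may thus replace $\kappa$ by $1+\sqrt{2\log(|Y|+1)}$ for any loss. For normalized tours on $k$ cities, this gives $O(k\log k)$ calls at fixed accuracy, whereas $N=\binom k2$.
\end{remark}

\subsection{Binary Solutions}

A $0/1$ problem can be encoded in $\Omega=\{\pm N^{-1/2}\}^N$. A loss may be simpler on $\Omega$ than on $B$: squared error, for instance, is affine there. Let $k_L(\eps)$ be the least integer $k\ge1$ for which there is a set $\Gamma\subset2B$ of at most $2^k$ features such that, for $y,y'\in\Omega$,
\[
 |u\cdot(y-y')|\le1/k\ \text{ for all }u\in\Gamma\quad\Longrightarrow\quad|L(y)-L(y')|\le\eps .
\]
The coordinate vectors show that $k_L(\eps)\le N$.

\begin{theorem}\label{T:binary}
Let $0<\eps\le1/2$ and $k=k_L(\eps)$, and consider exact solvers with $Y\subseteq\Omega$. Algo.~\ref{algo} differentiates to accuracy $10\eps$ with at most $(k/\eps)^C$ calls. A method with accuracy $c\eps$ at $\hat w=0$ for all these solvers needs at least $\eps^Ck^{1/5}-1$ calls. The constants $c,C>0$ are absolute.
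\end{theorem}

\section{Examples}

We now evaluate the width for common architectures. Tab.~\ref{tab} lists the consequences.

\begin{prop}\label{P:ex}
Let $L$ be a loss and $0<\eps\le1/8$.
\begin{enumerate}
\item If $L(y)=\psi(Ty)$ for a matrix $T$ and a $1$-Lipschitz $\psi$, then $W_L(\eps)\le\|T\|_F/\eps$.
\item If $|L(y)-L(y')|\le\max_{i\le M}|s_i\cdot(y-y')|$ with $s_i\in B$, then $W_L(\eps)\le\sqrt{2\log2M}/(4\eps)$.
\item If $L(y)=\bigl(\E\psi(Ty+Z')-\E\psi(Z')\bigr)/R$, where $Z'$ is standard Gaussian, $|\psi|\le1$ and $R\ge\max(1,\|T\|)$, then $W_L(\eps)\le(R/\eps)^C$.
\item For $L(y)=\max_iy_i$ we have $W_L(\eps)\ge c\sqrt{\log N}$. For $L(y)=(|y-y^*|^2-|y^*|^2)/4$ with $y^*\in B$ we have $W_L(\eps)\ge c\sqrt{N-1}$.
\item For even $N$ and $L(y)=\sum_{i\le N/2}y_{2i-1}y_{2i}$ we have $k_L(\eps)\ge cN^{1/3}$.
\end{enumerate}
\end{prop}

\begin{table}[h]
\centering
\caption{{\bf Worst-case cost} at a sufficiently small fixed accuracy.}\label{tab}
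\begin{tabular}{lcc}
What follows the solver & Solver calls & Tolerated gap $\delta$\\\hline
Lipschitz network, first layer with $\|T\|_F=O(1)$ & $O(1)$ & $\Omega(1)$\\
Linear layer of norm at most $R$, then Gaussian noise & $R^{O(1)}$ & $R^{-O(1)}$\\
Max-pooling & $\Theta(\log N)$ & $\Theta(1/\sqrt{\log N})$\\
Squared error & $\Theta(N)$ & ---\\
Pairwise products, binary solutions & $N^{\Theta(1)}$ & ---
\end{tabular}
\end{table}

In (iii), $\psi$ may be discontinuous and may contain any number of further solvers. Thus, if a solver feeds another perturbed solver through a linear layer of bounded norm, the cost of its backward pass is {\bf independent of all dimensions and of the depth} of the remaining network.

\section{Discussion}

For Gaussian perturbations and Lipschitz losses, the width decides both how many solver calls a gradient costs and how accurate they must be. The bounds are tight in their dependence on the loss, with a change of accuracy between the two sides. The powers of $\eps$ are large, particularly in Theorem~\ref{T:main}(ii), and we make no claim about practical performance. Errors are measured relative to the largest possible gradient. The training bound counts solver calls only, since its search over biases takes exponential time. A particular solution set may be much easier than the worst case. Finding the right powers of $\eps$ and closing the polynomial gap in Theorem~\ref{T:binary} remain open.

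\appendix
\section{Appendix}

\subsection{Standard Facts}

The absolute constants $c,C$ may change between occurrences, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The convex hull of $M$ points of norm at most $r$ has Gaussian width at most $r\sqrt{2\log M}$. If $D\ni0$ is compact and convex, then $P=P_D$ satisfies
\begin{equation}\label{E:proj}
 x\cdot(y-Py)\le Py\cdot(y-Py)\le1/4\qquad(x\in D,\ y\in B).
\end{equation}
Taking $x=0$ gives $|Py|^2\le y\cdot Py$, so $P$ maps $B$ into $B$.

For bounded measurable $\ell$, put $\Phi(b)=\E\ell(b+Z)=\E[\ell(Z)e^{b\cdot Z-|b|^2/2}]$. By Cauchy--Schwarz,
\begin{equation}\label{E:shift}
 \sup_{b\in B}|\Phi(b)|\le\sqrt e\,\|\ell(Z)\|_2,\qquad|\nabla\Phi(0)|\le\|\ell(Z)\|_2 .
\end{equation}
If $|\ell|\le1$, then $\Phi$ is $1$-Lipschitz and its Hessian has norm at most $\E|Z_1^2-1|\le1$.

\subsection{Proofs}

We begin with an isolation estimate in which distances are measured after a projection.

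\begin{observation}\label{O:iso}
Let $D\ni0$ be compact and convex, $P=P_D$, $t>0$ and $q=w+Z$. With probability at least $1-t\omega(D)-t^2/2$, the maximizer $y$ of $q\cdot y$ over a finite set $Y\subset B$ satisfies
\[
 q\cdot(y-y')\ge\tfrac t2|Py-Py'|^2\quad\text{for all }y'\in Y .
\]
\end{observation}

\begin{proof}
Let $\varphi(y)=\max_{x\in D}(x\cdot y-|x|^2/2)$. The maximum is attained at $Py$, and strong concavity in $x$ gives
\[
 \varphi(y')\ge\varphi(y)+Py\cdot(y'-y)+\tfrac12|Py-Py'|^2 .
\]
Partition $\R^N$ into sets $R_y$ of those $z$ for which $y$ maximizes $(w+z)\cdot y+t\varphi(y)$ over $Y$. If $z\in R_y$ and $q=w+z+tPy$, then
\[
 q\cdot(y-y')\ge t\bigl[\varphi(y')-\varphi(y)-Py\cdot(y'-y)\bigr]\ge\tfrac t2|Py-Py'|^2 .
\]
So the conclusion holds with maximizer $y$ whenever $Z\in R_y+tPy$. The maximizer is almost surely unique, so these translates overlap in null sets. By $e^{-x}\ge1-x$, their total Gaussian measure is
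\[
 \sum_y\E\bigl[\mathbf 1_{Z\in R_y}\,e^{-tZ\cdot Py-t^2|Py|^2/2}\bigr]\ge1-t\omega(D)-t^2/2.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{T:main}(i)}

By the definition of the width, there is a set $D$ with $\omega(D)\le\kappa-1/2$ whose projection $P$ satisfies
\begin{equation}\label{E:key}
 |L(y)-L(y')|\le2\eps+|Py-Py'|\qquad(y,y'\in Y).
\end{equation}
We use only this, $|L|\le1$ and $\kappa\ge1$. Write $q=\hat w+Z$, $A=A(q)$ and $\gamma=\eps^8/\kappa^2$. Given a unit vector $v$, let $X=v\cdot Z$, let $X'$ be an independent standard normal variable, and put $q'=q+(X'-X)v$ and $A'=A(q')$. Then $q'$ has the law of $q$ and is independent of $X$.

\begin{observation}\label{O:dir}
If $\E(v\cdot A)^2\le\gamma$, then $\|L(A)-L(A')\|_2\le8\eps$.
\end{observation}

\begin{proof}
Since $\E h_Y(q)=\E h_Y(q')$,
\[
 \E[h_Y(q)-q\cdot A']=\E[h_Y(q')-q'\cdot A']+\E[X'\,v\cdot A']\le\delta+\sqrt\gamma\le2\eps^4/\kappa .
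\]
Let $y$ be the exact maximizer at $q$, and apply Observation~\ref{O:iso} with $t=\eps^2/\kappa$. It fails with probability at most $t\kappa$, so
\[
 \E|PA'-Py|^2\le\frac2t\cdot\frac{2\eps^4}\kappa+4t\kappa=8\eps^2 .
\]
The same bound holds for $A$, whose mean gap is at most $\delta$. Hence $\||PA-PA'|\|_2\le6\eps$, and \eqref{E:key} completes the proof.
\end{proof}

Let $\Sigma=\E AA^\top$. Split any fixed $b\in B$ as $b_1+b_2$, where $b_1$ lies in the span of the eigenvectors of $\Sigma$ with eigenvalue above $\gamma$, and $b_2$ is orthogonal to that span. If $b_2\ne0$, Observation~\ref{O:dir} applies to $v=b_2/|b_2|$.

With $\xi=\Sigma^+b_1$, the vector $\frac1n\sum_{i\le n}(y_i\cdot\xi)y_i$ lies in the range of $\Pi$. Its mean is $b_1$ and its total variance is at most $\xi^\top\Sigma\xi/n\le1/(\gamma n)\le\eps^2$. Therefore
\begin{equation}\label{E:span}
 \E|b_1-\Pi b_1|\le\eps .
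\end{equation}

\paragraph{Differentiation.}
Take $b=\nabla F(\hat w)$. Then $|b_2|=\E[(L(A)-L(A'))X]\le8\eps$. Also $\E|\hat G-\Pi b|^2\le n/m\le\eps^2$, because $\Pi$ has rank at most $n$. Together with \eqref{E:span}, this gives $\E|\hat G-b|\le10\eps$.

\paragraph{Training.}
Take $b$ to be an optimal bias. Since $X$ is independent of $q'$ and $b_1\perp v$,
\[
 |F(\hat w+b)-F(\hat w+b_1)|=\bigl|\E\bigl[(L(A)-L(A'))e^{b\cdot Z-|b|^2/2}\bigr]\bigr|\le8\sqrt e\,\eps .
\]
Choose an $\eps$-net of the unit ball of the range of $\Pi$, with at most $(3/\eps)^n$ points. By \eqref{E:span}, its best point has expected excess loss at most $(8\sqrt e+2)\eps$.

For each net point $x$, the variable $L(A)e^{x\cdot Z-|x|^2/2}$ has mean $F(\hat w+x)$ and variance at most $e$. With probability at least $1-\eps$, medians of means over $Cn\eps^{-2}\log(3/\eps)$ fresh calls estimate all these values within $\eps$. We return the point with the least estimate. Estimation error and failure each add at most $2\eps$, and $8\sqrt e+6\le20$.\qed

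\subsubsection{Proof of Theorem~\ref{T:main}(ii) and (iii)}

Call two nonempty finite sets $U_+,U_-\subset B$ \emph{twins with gap $g$ and distance $\Delta$} if
\[
 \min_{U_+}L-\max_{U_-}L\ge g,\qquad\E|h_{U_+}(Z)-h_{U_-}(Z)|\le\Delta .
\]
The next two observations show that a wide loss has close twins.

\begin{observation}\label{O:reg}
Let $0<\tau\le1$. Assign to each $a\in B$ a set $\Gamma_a\subset2B$ of at most $M$ vectors, and let
\[
 \slab(a)=\{x\in B:|u\cdot(x-a)|\le\tau\text{ for all }u\in\Gamma_a\}.
\]
There is a set $\Gamma\subset2B$ with $|\Gamma|\le(2M+1)^{17/\tau^2}$ such that any $y,y'\in B$ with $|u\cdot(y-y')|\le\tau/2$ for all $u\in\Gamma$ lie in a common slab.
\end{observation}

\begin{proof}
Given $y$, start at $a=0$. While some $u\in\pm\Gamma_a$ has $u\cdot(y-a)>\tau/2$, replace $a$ by $P_B(a+\tau u/8)$. Each step decreases $|y-a|^2$ by more than $\tau^2/8-\tau^2/16$, so there are at most $16/\tau^2$ steps. As $y$ varies, at most $(2M+1)^{16/\tau^2}$ points $a$ are reached. Let $\Gamma$ be the union of their sets $\Gamma_a$. At the final $a$ we have $|u\cdot(y-a)|\le\tau/2$ for all $u\in\Gamma_a$, so $y,y'\in\slab(a)$.
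\end{proof}

\begin{observation}\label{O:twins}
If $W_L(\eps)>0$, there are twins with gap $\eps/4$ and distance $C\eps^{-5}/\kappa$.
\end{observation}

\begin{proof}
Put $\tau=\eps^2/32$. A \emph{star} consists of a center $a\in B$ and points $y_i\in B$ with
\[
 |L(y_i)-L(a)|\ge\eps/2,\qquad|(y_i-a)\cdot(y_j-a)|\le\tau\quad(i\ne j).
\]
As $|y_i-a|\ge\eps/2$, the points are $\eps/2$-separated. Hence there is a largest possible number $M$ of points in a star. We have $M\ge1$, since otherwise $D=\{0\}$ would give $W_L(\eps)=0$.

For each $a$, take a maximal star with center $a$ and let $\Gamma_a=\{y_i-a\}$. Every $x\in\slab(a)$ has $|L(x)-L(a)|<\eps/2$. Indeed, $x$ is none of the $y_i$, because $|y_i-a|^2>\tau$, and otherwise it could be added to the star. Take $\Gamma$ from Observation~\ref{O:reg} and $D=\conv(\pm\Gamma\cup\{0\})/(2\tau)$. By \eqref{E:proj}, any $y\in B$ shares a slab with $P_Dy$, so $|L(y)-L(P_Dy)|\le\eps$. Consequently,
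\begin{equation}\label{E:star}
 \kappa\le1+\tau^{-1}\sqrt{2\log(2|\Gamma|+1)}\le C\eps^{-4}\sqrt{\log(2M+1)} .
\end{equation}

Now take a star with $M$ points. Put $K=\lceil4/\tau\rceil$ and $J=\lfloor\log_K\lceil M/2\rceil\rfloor$. If $J=0$, the sets $\{y_1\}$ and $\{a\}$, suitably ordered, are twins with distance $2$.

If $J\ge1$, choose $K^J$ points for which $L(y_i)-L(a)$ has the same sign, and place them at the leaves of a $K$-ary tree of depth $J$. Assign to each node the Gaussian width of the leaves below it. Leaves have width $0$ and the root has width at most $\sqrt{2J\log K}$. Averaging over each level and telescoping, we find a node whose width exceeds the mean width of its children by at most $\sqrt{2\log K/J}$.

Let $U$ be the set of leaves below this node. Let $U'$ consist of all averages of $K$ leaves, one below each child. Then $h_{U'}$ is the mean of the children's support functions, so $h_{U'}\le h_U$ and
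\[
 \E|h_U(Z)-h_{U'}(Z)|\le\sqrt{2\log K/J}.
\]
Each point of $U'$ is within $\sqrt{4/K+\tau}\le\eps/4$ of $a$. Thus $U$ and $U'$, suitably ordered, have gap $\eps/4$.

In both cases the distance is at most $\Delta=2\sqrt{\log K/(J+1)}$. Since $\log(2M+1)\le2(J+1)\log K$, inequality \eqref{E:star} gives $\Delta\kappa\le C\eps^{-4}\log K\le C\eps^{-5}$.
\end{proof}

Next we hide a direction in the choice between twins. Fix twins with gap $g\le1$, and fix maximizers $y_\pm(z)$ of $z\cdot y$ over $U_\pm$. Let $H$ be a $d$-dimensional subspace. Let $S$ be either its unit \emph{sphere} or the \emph{cube} $\{\pm d^{-1/2}\}^d$ in an orthonormal basis of $H$. The cube is needed only for Theorem~\ref{T:binary}. Let $\chi(z)$ maximize $z\cdot x$ over $x\in S$. For $\theta$ uniform on the unit sphere of $H$, define
\[
 s_\theta(z)=\sign(\theta\cdot\chi(z)),\qquad\ell_\theta(z)=L\bigl(y_{s_\theta(z)}(z)\bigr),
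\]
with $\sign0=+1$. Consider a random solver $A$, jointly distributed with $\theta$, and let $\hat w=0$. The \emph{transcript} of a method consists of its random seed and the answers it receives. Let $I$ be the mutual information, in nats, between $\theta$ and the transcript.

\begin{observation}\label{O:info}
Suppose that $\|L(A(Z))-\ell_\theta(Z)\|_2\le g^2/1000$. If a method differentiates every realization of $A$ to accuracy $g/4$, then $I\ge g^2d/1152-1$. If $S$ is the sphere, the same holds for training to accuracy $g^2/400$.
\end{observation}

\begin{proof}
For fixed $x\in B$ we have $\E e^{t|\theta\cdot x|}\le2e^{t^2/(2d)}$. By the Donsker--Varadhan inequality, every $B$-valued function $x$ of the transcript satisfies $\E|\theta\cdot x|\le\sqrt{2(I+1)/d}$. If the conclusion fails, we therefore have
\begin{equation}\label{E:corr}
 \E|\theta\cdot x|\le g/24 .
\end{equation}
Write $\ell_\theta=\bar\ell+\Lambda s_\theta$, where the functions $\bar\ell$ and $\Lambda$ do not depend on $\theta$, $|\bar\ell|\le1$ and $g/2\le\Lambda\le1$. Put $F_\theta(b)=\E_Z\ell_\theta(b+Z)$ and $\bar G(b)=\E[\bar\ell(b+Z)Z]\in B$.

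\emph{Differentiation.} For a unit vector $x\in H$, symmetry gives $\E[\sign(\theta\cdot x)\theta]=c_dx$, where $c_d=\E|\theta\cdot x|\ge\sqrt{2/(\pi d)}$. For both choices of $S$, the variable $\chi(Z)\cdot Z$ is nonnegative with mean at least $\sqrt{2d/\pi}$. Hence
\[
 \E[\theta\cdot\nabla F_\theta(0)]=c_d\,\E[\Lambda(Z)\,\chi(Z)\cdot Z]\ge g/\pi .
\]
We may assume $\hat G\in B$. By \eqref{E:shift} and \eqref{E:corr}, the mean error is at least $g/\pi-g^2/1000-g/24>g/4$, a contradiction.

\emph{Training.} Here $s_\theta(z)=\sign(\theta\cdot z)$ almost everywhere. The inequality $\sign(t+x)x\ge|x|-2|t|$ yields
\[
 \theta\cdot\nabla F_\theta(b)\ge g/3-|\theta\cdot\bar G(b)|-2|\theta\cdot b| .
\]
Let $r=g/12$. For $b\in B$, the point $b-r\theta$ is within $r|\theta\cdot b|+r^2/2$ of $B$. The gradient and Hessian of $F_\theta$ have norm at most $1$, so
\[
 F_\theta(b)-\min_BF_\theta\ge r\bigl(g/3-|\theta\cdot\bar G(b)|-3|\theta\cdot b|\bigr)-r^2 .
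\]
At $b=\hat b$, the right side has mean at least $g^2/144$ by \eqref{E:corr}. By \eqref{E:shift}, passing from $F_\theta$ to $F$ loses at most $2\sqrt e\,g^2/1000$. What remains exceeds $g^2/400$, a contradiction.
\end{proof}

\begin{proof}[Proof of part {\rm(iii)}]
Take the twins of Observation~\ref{O:twins}, the sphere of $H=\R^N$, and the solver $A(z)=y_{s_\theta(z)}(z)$ on $Y=U_+\cup U_-$. It is $\delta$-accurate, and $L\circ A=\ell_\theta$. Each call has at most two possible answers, so $Q$ calls give $I\le Q$. Observation~\ref{O:info} proves the claim.
\end{proof}

An exact solver can imitate this choice in about $\Delta^{-2}$ dimensions.

\begin{observation}\label{O:exact}
Let $0<\eta\le1/2$. Suppose that $U_\pm+\eta S\subset B$ and that the twins have distance $\Delta\le\eta^5/\sqrt d$. There is a random exact solver with $Y\subset(U_+\cup U_-)+\eta S$ such that
\[
 \|L(A(Z))-\ell_\theta(Z)\|_2^2\le C\eta^{1/4},
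\]
and every method with $Q$ calls has $I\le2Q/\eta$.
\end{observation}

\begin{proof}
Let $V$ be a maximal $\eta$-separated subset of $S$. Give each $v\in V$ the label $s_v=\sign(\theta\cdot v)$, flipped independently with probability $\eta$, and set
\[
 Y=\bigcup_{v\in V}(U_{s_v}+\eta v).
\]
On input $z$, the solver sorts $V$ by decreasing $z\cdot v$, with a fixed rule for ties. For each sign $s$, it finds the first $v$ with $s_v=s$, if there is one, and forms $y_s(z)+\eta v$. It returns the better candidate. This solver is exact.

\emph{Information.} Reveal each label only when a scan first inspects it. Given $\theta$ and the past, a new label ends the scan with probability at least $\eta$. So $Q$ calls reveal at most $2Q/\eta$ labels in expectation. Given the seed, the string of revealed labels determines the transcript, and the possible strings form a prefix-free set. Its entropy is at most its expected length, whence $I\le2Q/\eta$.

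\emph{Approximation.} Let $v$ maximize $Z\cdot v$ over $V$, and let $\chi=\chi(Z)$. We claim that $\E|v-\chi|\le3\eta^{1/4}$. On the sphere, $|v-\chi|\le\eta$. On the cube, $(\chi-v)\cdot Z\le\eta|P_HZ|$, because $V$ has a point within $\eta$ of $\chi$. In the basis of $H$, the sum of $|Z_i|$ over the coordinates where $v$ and $\chi$ differ is thus at most $\eta\sqrt d\,|P_HZ|/2$. Counting separately those with $|Z_i|\le\sqrt\eta$, the expected number of such coordinates is at most $2\sqrt\eta\,d$. So $\E|v-\chi|^2\le8\sqrt\eta$, as claimed. A random hyperplane separates $v$ from $\chi$ with probability at most $|v-\chi|/2$. Hence $s_v=s_\theta(Z)$ except with probability $C\eta^{1/4}$.

Apply Observation~\ref{O:iso} to $V$ with $D=B\cap H$ and $t=\eta/\sqrt d$. Except with probability $2\eta$,
\[
 \eta\,Z\cdot(v-v')\ge\eta^4/(2\sqrt d)\quad\text{for all }v'\in V\setminus\{v\}.
\]
By Markov's inequality, $|h_{U_+}(Z)-h_{U_-}(Z)|$ is smaller than this margin except with probability $2\eta$. Outside all these exceptions, $A(Z)=y_{s_\theta(Z)}(Z)+\eta v$, and then $|L(A(Z))-\ell_\theta(Z)|\le\eta$.
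\end{proof}

\begin{proof}[Proof of part {\rm(ii)}]
We may assume $W_L(\eps)>0$. Put $g=\eps/8$ and $\eta=c\eps^{16}$, with $c$ so small that Observation~\ref{O:exact} supplies the hypothesis of Observation~\ref{O:info}. Scale the twins of Observation~\ref{O:twins} by $1-\eta$. Their gap is still at least $g$, their distance does not grow, and $U_\pm+\eta B\subset B$.

Let $d=\lfloor c\eta^{10}\eps^{10}\kappa^2\rfloor$. For small $c$ we have $\Delta\sqrt d\le\eta^5$, and $d\le N$ because $\kappa^2\le4N$. If $d=0$, the claim is trivial for large $C$. Otherwise, the two observations, applied to a sphere in dimension $d$, give
\begin{equation}\label{E:final}
 Q\ge\eta g^2d/2304-1\ge\eps^C\kappa^2-1.\qedhere
\end{equation}
\end{proof}

\subsubsection{Proof of Theorem~\ref{T:binary}}

\paragraph{Upper bound.}
Let $D=k\conv(\pm\Gamma\cup\{0\})$ and $P=P_D$, so that $\omega(D)\le Ck^{3/2}$. If $|Py-Py'|\le1/(4k)$, then \eqref{E:proj} gives $|u\cdot(y-y')|\le1/k$ for all $u\in\Gamma$. Hence $|L(y)-L(y')|\le\eps+8k|Py-Py'|$ on $\Omega$. So $L/(8k)$ satisfies \eqref{E:key} with $\eps/(8k)$ in place of $\eps$, and the proof of Theorem~\ref{T:main}(i) applies.

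\paragraph{Lower bound.}
With sufficiently small constants, put
\[
 \eta_0=c\eps^{16},\quad p=\lfloor c\eps k^{1/5}\rfloor,\quad d=\lfloor c\eta_0^{10}p\rfloor,\quad\tau=p^{-2},\quad M=2^{p+1}\lceil8/\eps\rceil .
\]
The claim is trivial unless $d\ge1$. As $k\le N$, we have $d\le\eta_0^2N/2$. Reserve $d$ disjoint blocks of $\lfloor\eta_0^2N/d\rfloor$ coordinates, and let $\eta^2\in[\eta_0^2/2,\eta_0^2]$ be the fraction reserved. Let $S$ be the cube in the basis of normalized block indicators. Let $\Omega'$ arise from $\Omega$ by setting the reserved coordinates to zero. Then $\Omega'+\eta S\subset\Omega$.

For each $a\in B$, start with $\Gamma_a=\{a\}$. While $\slab(a)$ contains points $x^\pm\in\Omega'$ with $L(x^+)-L(x^-)>\eps/2$, record this pair and add $x^\pm-a$ to $\Gamma_a$.

Suppose that this always stops before $M$ pairs are recorded. Take $\Gamma$ from Observation~\ref{O:reg} and set its reserved coordinates to zero. Two points of $\Omega$ whose features differ by at most $\tau/2$ then have losses within $\eps/2+2\eta\le\eps$. But $\log_2|\Gamma|\le Cp^5/\eps\le k-1$ and $\tau/2\ge1/(k-1)$, contradicting the minimality of $k$.

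So some $a$ has $M$ pairs. For $2^{p+1}$ of them, $L(x^+)$ lies in one interval of length $\eps/4$. Let $U_+$ consist of the points $x^+$ from half of these pairs, and $U_-$ of the points $x^-$ from the other half. The gap is at least $\eps/4$. The corresponding vectors $x-a$ have inner products at most $\tau$ in absolute value. Their squared norms $|x|^2-|a|^2-2a\cdot(x-a)$ are within $2\tau$ of a common value $\rho^2\in[0,1]$.

We use two published facts. If centered Gaussian vectors $X,X'\in\R^m$ satisfy $|\E(X_i-X_j)^2-\E(X'_i-X'_j)^2|\le\beta$ for all $i,j$, their expected maxima differ by at most $\sqrt{\beta\log m}$ \citep{sf}. The maximum of $m\ge2$ independent standard normal variables has variance at most $C/\log m$ \citep{super}. By the second fact, its mean $\mu_m$ satisfies $\mu_{2m}-\mu_m\le C/\sqrt{\log m}$. Since $|h_{U_+}-h_{U_-}|=2h_{U_+\cup U_-}-h_{U_+}-h_{U_-}$, comparison with independent variables of variance $\rho^2$ gives
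\[
 \E|h_{U_+}(Z)-h_{U_-}(Z)|\le2\rho(\mu_{2^{p+1}}-\mu_{2^p})+4\sqrt{6\tau(p+1)}\le C/\sqrt p\le\eta^5/\sqrt d .
\]
Observations~\ref{O:info} and~\ref{O:exact}, applied to the cube, now give the first inequality of \eqref{E:final} with $Y\subset\Omega$. Hence $Q\ge\eps^Ck^{1/5}-1$.\qed

\subsubsection{Proof of Proposition~\ref{P:ex}}

(i) Let $D$ be the unit ball in the span of the right singular vectors of $T$ with singular value above $\eps$. Its dimension is at most $\|T\|_F^2/\eps^2$, and $|T(y-P_Dy)|\le\eps$ on $B$.

(ii) Take $D=\conv\{\pm s_i\}/(4\eps)$ and use \eqref{E:proj}.

(iii) The width is nonincreasing in $\eps$, so after replacing $\eps$ by $\eps/R$ we may assume $R\eps\le1$. Consider $m$ points of a star for which $L(y_i)-L(a)$ has the same sign. The vector $Ty+Z'$ can be simulated from $Ry+Z$ by applying $T/R$ and adding independent noise. Hence $(R\eps/2)^2$ is at most the $\chi^2$-divergence of the uniform mixture of the $\mathcal N(Ry_i,I_N)$ from $\mathcal N(Ra,I_N)$. This divergence equals
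\[
 \frac1{m^2}\sum_{i,j}e^{R^2(y_i-a)\cdot(y_j-a)}-1\le\frac{e^{4R^2}}m+\frac{R^2\eps^2}{16}.
\]
Thus $m\le6e^{4R^2}/\eps^2$, and \eqref{E:star} gives the claim.

(iv) Let $D$ be admissible for $\eps$, and $P=P_D$. For the maximum, $|Pe_i|\ge L(Pe_i)\ge7/8$, so $|Pe_i-e_i|^2\le1-|Pe_i|^2<1/4$. Then $D$ contains $N$ points that are $(\sqrt2-1)$-separated, and Sudakov's inequality gives $\omega(D)\ge c\sqrt{\log N}$. For squared error, each unit vector $y\perp y^*$ has $L(y)=1/4$. Hence $|Py|\ge1/8$ and $y\cdot Py\ge1/64$, so $\omega(D)\ge c\sqrt{N-1}$.

(v) Draw $y\in\Omega$ uniformly subject to $y_{2i}=y_{2i-1}$ for all $i$, and $y'$ subject to $y'_{2i}=-y'_{2i-1}$. Then $L(y)-L(y')=1$. For $u\in2B$, the variable $u\cdot(y-y')$ is sub-Gaussian with variance proxy $C/N$. For any $2^k$ features, some outcome therefore has $\max_u|u\cdot(y-y')|\le C\sqrt{k/N}$. This is at most $1/k$ when $k\le cN^{1/3}$.\qed

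\end{document}
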